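# Curvature-Aware Update Tracking: The Optimal Cost of Heterogeneous Data in Decentralized Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Update Tracking (GUT) of Aketi, Hashemi and Roy learns from heterogeneous data with one transmitted vector per agent per iteration. Its convergence theorem requires smooth local losses and bounded gradient heterogeneity, and its network cost scales as $1/\rho$, where $\rho$ is the spectral gap. With the same budget per iteration, we obtain a stronger guarantee under weaker assumptions. Let $L$ be the smoothness of the global loss, and let $\delta\in[0,\infty]$ measure how much the local curvatures differ from the global one. We show that on $n$ agents, heterogeneity costs

$$\rho^{-1/2}\min\{(\delta/L)\Lambda,\ \log(2+\delta/L),\ \Lambda\},\qquad \Lambda=\log(2+n\sqrt\rho),$$

iterations per descent step, up to a constant. A lower bound for zero-respecting algorithms matches the full stochastic complexity, including every logarithm. It also shows that on worst-case networks, similar local losses save communication only when $\delta\ll L/\Lambda$.

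## 1 Introduction

In decentralized learning, agents minimize an average of local losses by exchanging messages with their neighbors. Decentralized SGD [2] slows down when these losses differ. Gradient tracking [3] corrects this with a second transmitted vector. Exact diffusion and D² [4] use a single vector, as does GUT [1]. Sharper analyses and accelerated variants appear in [5, 6].

Multi-round gossip is optimal up to logarithms when complexity is measured by the largest local smoothness constant $L_{\max}$ [7, 8]. This constant, however, mixes the difficulty of the learning problem with the effect of the data partition. Chen, Wei and Luo [9] replace it by the global constant $L$, using $O(\rho^{-1/2}\log n)$ gossip rounds per step when $L_{\max}\le nL$. Tyurin and Richtárik [10] use spanning trees to treat the two extreme cases of identical and arbitrary local losses.

The range between these extremes is described by the second-order heterogeneity $\delta$. With a server, nonconvex communication complexity scales with $\delta$ instead of $L$ when $\delta\le L$ [11, 12]; see also [13]. On networks, similarity gives gains for convex losses, with leading terms that depend on the graph only through $\rho$ [14, 15]. This leaves a question: *what does heterogeneity cost on a network when the losses are nonconvex?*

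We answer it with Curvature-Aware Update Tracking (CUT) and a matching lower bound. CUT is assembled from known components, which are credited in Section 3. To our knowledge, the resulting characterization in $\delta$ and the construction that proves it optimal are new.

### 1.1 Contributions

- We strengthen Theorem 1 of [1]. We drop local smoothness and bounded gradient heterogeneity, and improve the rate (Theorem 1 and Corollary 1). The improvement over [7–10] can be polynomial in $n$.
- We prove a matching lower bound, which also holds under the bounded heterogeneity assumption of [1] (Theorem 2).
- For the GUT iteration itself, we show that lazy mixing and a large scaling factor replace $\rho$ by $\sqrt\rho$ in the original theorem (Proposition 1).

## 2 Background

There are $n\ge2$ agents on a connected undirected graph of diameter $D$. Starting from $x^0=0$, they minimize

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E\,F_i(x;\xi_i),\qquad x\in\mathbb R^d.$$

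In one **iteration**, each agent computes at most one stochastic gradient and then sends at most one vector to its neighbors. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

We stack local vectors as rows, write $J=\mathbf 1\mathbf 1^\top/n$, and use bars for averages over agents. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants.

With mixing matrix $W$, scaling factor $\mu$, and stochastic gradients $G^t$ evaluated at $WX^t$, GUT is

$$X^{t+1}=WX^t-\eta G^t+\mu\big[(2W-I)(X^t-X^{t-1})+\eta G^{t-1}\big],\tag{1}$$

where $X^{-1}=X^0$ and $G^{-1}=0$. Theorem 1 of [1] assumes that every $f_i$ is $L_{\max}$-smooth, that $\mu/(1-\mu)\le\rho/42$, and that

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\quad\text{for all }x.\tag{2}$$

Let $\Delta$ be the initial gap and $\sigma^2$ the gradient variance. After tuning $\eta$, that theorem bounds the average squared gradient norm by a constant times

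$$\sqrt{\frac{L_{\max}\Delta\sigma^2}{nT}}+\Big(\frac{L_{\max}\Delta(\sigma+\zeta)}{\rho T}\Big)^{2/3}+\frac{L_{\max}\Delta}{\rho T}.\tag{3}$$

For lower bounds we use the standard class of **zero-respecting** algorithms [7, 10, 18]. An oracle answer *precedes* a query if the same agent obtained it earlier, or if an agent at distance $s\ge1$ obtained it at least $s$ iterations earlier. Each query must be supported on coordinates that are nonzero in some preceding answer. The output may use any coordinate that is nonzero in any answer. This class contains GUT, CUT and all linear-span methods.

## 3 Curvature-Aware Update Tracking

CUT has two modes and runs the one with the smaller guarantee. Both take $N=\lceil8L\Delta/\epsilon^2\rceil$ steps of size $\eta=1/(2L)$. A step lasts several iterations. We write $g_i^k$ for the mean of $b$ fresh stochastic gradients at agent $i$'s model in step $k$.

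**Algorithm 1 (relay mode).** Fix a root, a ball $B$ around it, and a period $K$. Messages follow a shortest-path tree. Let $g_B^k=|B|^{-1}\sum_{i\in B}g_i^k$. For $k=0,\dots,N-1$:

1. If $K$ divides $k$, the root sends $x^k$ to all agents, collects $\bar g^k$ and $g_B^k$, and stores $v=\bar g^k-g_B^k$.
2. Otherwise, it sends $x^k$ only to $B$ and collects $g_B^k$.
3. It sets $y^k=g_B^k+v$ and $x^{k+1}=x^k-\eta y^k$.

The correction $v$ is the one used in DANE [16], and related corrections underlie [11, 12]. Sampling near a root follows Fragile SGD [10]. The ball is chosen to control noise, while the period is chosen to control heterogeneity.

**Algorithm 2 (gossip mode).** Compute $X^1=J(X^0-\eta G^0)$ by one exact averaging. For $k\ge1$, set

$$X^{k+1}=M\big(2X^k-X^{k-1}-\eta(G^k-G^{k-1})\big).\tag{4}$$

This is exact diffusion [4]. The operator $M$ averages within small connected cells and then applies Chebyshev gossip [17]. Written in terms of the vectors before mixing, (4) is (1) with $\mu=1$ and with both $W$ and $2W-I$ replaced by $M$.

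Each mode draws $k$ uniformly from $\{0,\dots,N-1\}$ in advance and finally delivers $\hat x=x^k$, or $\bar x^k$, to every agent. Each agent stores $O(1)$ vectors. Appendix A specifies $B,K,b$ and $M$.

## 4 Convergence Guarantees

**Assumption 1 (Global smoothness).** Each $f_i$ is differentiable, $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$. Each $\nabla(f_i-f)$ is $\delta$-Lipschitz, where $\delta=\infty$ is allowed.

**Assumption 2 (Bounded variance).** Samples are independent. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3 (Mixing matrix).** $W$ is symmetric, doubly stochastic and supported on the graph with self-loops. It satisfies $\|W-J\|_2\le1-\rho$, where $0<\rho<1$.

Local smoothness gives Assumption 1 with $L\le L_{\max}$ and $\delta\le2L_{\max}$, so no similarity assumption has been added. A nonsymmetric matrix with the contraction property used in the proof in [1] can be replaced by $(W+W^\top)/2$.

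Define $\tau=\rho^{-1/2}$, $\Lambda=\log(2+n/\tau)$, and

$$Q=1+\frac{\sigma^2}{n\epsilon^2}+\tau\log\Big(1+\frac{\sigma}{\epsilon\tau}\Big),\qquad H(u)=\min\{u\Lambda,\ \log(2+u),\ \Lambda\}.$$

**Theorem 1 (Convergence of CUT).** *Under Assumptions 1–3, let $0<\epsilon^2\le2L\Delta$. CUT achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within*

$$C\Big[\frac{L\Delta}{\epsilon^2}\big(Q+\tau H(\delta/L)\big)+D\Big]\tag{5}$$

*iterations. Moreover, $D\le C\tau\Lambda$.*

**Corollary 1.** *For every budget $T\ge CD$, CUT can be tuned so that*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}+\frac{L\Delta}{T}\Big(1+\frac{H(\delta/L)}{\sqrt\rho}\Big).$$

Compared with (3), the first term has $L$ in place of $L_{\max}$. The second contains neither $\rho$ nor $\zeta$. The third gains at least a factor of order $\sqrt\rho$, since $LH(\delta/L)\le L+\delta\le3L_{\max}$.

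**Theorem 2 (Optimality).** *Let $n^{-2}\le\rho\le c$, $\sigma\ge0$, $0<\delta\le\infty$, and $\epsilon^2\le c\Delta\min\{\delta,L/\log n\}$. There is an instance on $n$ agents that satisfies Assumptions 1–3, has smooth local losses, and satisfies (2) with $\zeta\le C\epsilon$, on which every zero-respecting algorithm needs at least*

$$c\,\frac{L\Delta}{\epsilon^2}\big(Q+\tau H(\delta/L)\big)$$

*iterations. The term containing $H$ remains necessary with exact gradients, messages of any size, and any finite number of queries per iteration.*

In this range the additive $D$ in (5) is dominated, so the two theorems match. For small $\delta$ we also determine the complexity on each vertex-transitive graph. This covers the ring, torus and Dyck graphs used in [1].

**Corollary 2.** *Fix a connected vertex-transitive graph with $n\ge3$. If $\sigma=0$, $0<\delta\le L/\log n$ and $\epsilon^2\le c\delta\Delta$, the optimal zero-respecting iteration complexity is $\Theta((L+\delta D)\Delta/\epsilon^2)$.*

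The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5 Discussion and Limitations

The table compares noise-free guarantees for heterogeneous data. Iteration counts are divided by $L\Delta/\epsilon^2$, and constants and start-up costs are omitted.

| Method | Cost per descent step |
|---|---|
| GUT [1] | $(L_{\max}/L)\,\tau^2(1+\zeta/\epsilon)$ |
| DeTAG, MG-DSGD [7, 8] | $(L_{\max}/L)\,\tau$, times logarithms |
| D-NSS [9], for $L_{\max}\le nL$ | $\tau\log n$ |
| Amelie SGD [10] | $D$ |
| CUT (Lemmas 3 and 4) | $1+\min\{(\delta/L)D,\ \tau\log(2+\delta/L),\ D\}$ |

On a ring with $\delta=L/\sqrt n$, CUT costs $O(\sqrt n)$ per step, while every earlier entry is $\Omega(n)$. On a bounded-degree expander with $\delta\asymp L_{\max}\asymp L\log n$, the costs are $O(\log\log n)$ and $\Omega(\log n)$. When $\delta\asymp L$, the gain over [7, 8] is only logarithmic. For $\delta=\infty$ we recover the bound of [10].

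If local computation is free, we may take $B$ to be the root alone. In the range of Theorem 2, the optimal number of communication rounds is then $\Theta(L\Delta\tau H(\delta/L)/\epsilon^2)$. Its order does not change on the interval $L/\Lambda\le\delta\le L$. In particular, the natural network analogue $O(\delta\Delta/(\sqrt\rho\,\epsilon^2))$ of the server bound is false for zero-respecting algorithms, even if factors of $\log(L/\delta)$ are allowed. For a lower bound in the different setting of nonuniformly convex losses, see [23].

Part of the improvement over (3) is available without changing GUT.

**Proposition 1.** *Assume Assumptions 1–3, condition (2), $L_{\max}$-smooth local losses with $L\le L_{\max}$, and $W\succeq I/2$. Let $0\le\mu\le1-\sqrt\rho$, $\hat\rho=\rho/(1-\mu)$ and $\eta\le\hat\rho/(8L_{\max})$. Then (1) satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\frac{32\eta^2L_{\max}^2(\sigma^2+2\zeta^2)}{\hat\rho^2}.$$

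The choice $\mu=1-\sqrt\rho$ gives $\hat\rho=\sqrt\rho$. Replacing $W$ by $(3I+W)/4$ ensures $W\succeq I/2$ and costs a factor of four in $\rho$. The proof is in Appendix C.

These results have three limitations. CUT is synchronous and needs the problem parameters and precomputed trees. Theorem 2 concerns zero-respecting algorithms, worst-case graphs and very large dimension. Finally, we report no experiments.

## 6 Conclusion

With one gradient and one transmitted vector per iteration, heterogeneity costs $\Theta(H(\delta/L)/\sqrt\rho)$ iterations per descent step in the worst case. This cost is linear in $\delta$ for very similar losses, then flat, then logarithmic, and finally capped by the diameter. A gradient heterogeneity bound $\zeta\ge C\epsilon$ does not reduce it.

## A Convergence Rate Proof

### A.1 Network and descent lemmas

**Lemma 1.** *Under Assumption 3:*

*(a) For every agent and every $s\in[1,n]$, some ball around that agent, of radius at most $C\tau\log(1+s/\tau)$, contains at least $s$ agents. In particular, $D\le C\tau\Lambda$.*

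*(b) For $0<\lambda\le1/2$, there is a matrix $M$, applicable in $O(\tau\log(1/\lambda))$ iterations, with*

$$MJ=JM=J,\qquad\|M-J\|_2\le\lambda,\qquad\|M-J\|_F^2\le\lambda^2n/\tau.$$

*Proof.* Let $T_k$ be the Chebyshev polynomial and put $P_k=T_k(W/(1-\rho))/T_k(1/(1-\rho))$. Its three-term recurrence applies $P_k$ in $k$ iterations. We have $P_kJ=JP_k=J$. Since $\cosh\sqrt\rho\le1/(1-\rho)$, we also have $\|P_k-J\|_2\le2e^{-k/\tau}$. Put $h=\lceil\tau\rceil$.

(a) We use the polynomial argument of [20]. If nonempty sets $A,A'$ are at distance greater than $k$, then $\mathbf 1_A^\top P_k\mathbf 1_{A'}=0$. Since $\|(I-J)\mathbf 1_A\|^2=|A|(n-|A|)/n$, it follows that

$$|A||A'|\le4e^{-2k/\tau}(n-|A|)(n-|A'|).\tag{6}$$

By connectivity, a radius at most $s$ always suffices. This settles $s\le4\tau$. Otherwise $n>4\tau$, and every ball of radius $h$ has at least $\tau$ agents. Applying (6) to two such balls with centers at distance $D$ gives $D\le2h+1+\tau\log(2n/\tau)$. This settles $s\ge n/2$.

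Finally, let $4\tau<s<n/2$, and suppose the ball of radius $h+k$ has fewer than $s$ agents. Apply (6) to its complement and the concentric ball of radius $h$. Then $\tau n/2\le4e^{-2k/\tau}ns$, so $k\le(\tau/2)\log(8s/\tau)$.

(b) Choose a maximal set of centers with pairwise distances greater than $2h$. Assign each agent to its nearest center, breaking ties in a fixed order. Each cell contains a shortest-path tree of depth at most $2h$. Thus the orthogonal projection $\Pi$ that averages within cells takes $O(\tau)$ iterations.

If there is more than one cell, each has at least $h+1$ agents. Hence $\|\Pi-J\|_F^2\le n/\tau$ in every case. Take $M=P_k\Pi$ with $k=\lceil\tau\log(2/\lambda)\rceil$, and use $M-J=(P_k-J)(\Pi-J)$. ∎

**Lemma 2.** *Let $x^{k+1}=x^k-\eta y^k$, with $\eta$ and $N$ as in Section 3. Put $e^k=y^k-\nabla f(x^k)$ and $\mathcal Y^2=\sum_{k<N}\mathbb E\|y^k\|^2<\infty$. If*

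$$\sum_{k<N}\mathbb E\|e^k\|^2\le\tfrac12\mathcal Y^2+\tfrac12N\epsilon^2,\tag{7}$$

*then $N^{-1}\sum_{k<N}\mathbb E\|\nabla f(x^k)\|^2\le\epsilon^2$.*

*Proof.* Smoothness and polarization give

$$f(x^{k+1})\le f(x^k)-\tfrac\eta2\|\nabla f(x^k)\|^2-\tfrac\eta4\|y^k\|^2+\tfrac\eta2\|e^k\|^2.$$

Summing and using (7) bounds the average by $4L\Delta/N+\epsilon^2/2\le\epsilon^2$. ∎

### A.2 Proof of Theorem 1

Write $a=\sigma/\epsilon$ and $u=\delta/L$. All second moments below are finite by induction on $k$.

**Lemma 3.** *Relay mode succeeds within $O(N[Q+\min\{1,u\}D]+D)$ iterations.*

*Proof.* Apply Lemma 1(a) with $s=\min\{n,\max\{1,a,a^2/\tau\}\}$ to obtain a ball $B$ of radius $r$. Set $b=\max\{1,\lceil36a^2/|B|\rceil\}$. Then

$$r\lesssim1+\tau\log(1+a/\tau),\qquad b\lesssim1+a^2/n+\min\{a,\tau\}.$$

Therefore $r+b\lesssim Q$. Take $K=\max\{1,\lfloor1/u\rfloor\}$, or $K=N$ if $u=0$. Every step takes $O(r+b)$ iterations. At most $1+2N\min\{1,u\}$ steps refresh $v$, each at an additional cost $O(D)$. This proves the iteration count.

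Let $k_0$ be the latest refresh at or before step $k$, and let $h_B=|B|^{-1}\sum_{i\in B}(f_i-f)$. The error $e^k$ equals $\nabla h_B(x^k)-\nabla h_B(x^{k_0})$ plus three sampling errors. Each sampling error has second moment at most $\sigma^2/(b|B|)$. Thus

$$\mathbb E\|e^k\|^2\le\epsilon^2/2+2\delta^2\,\mathbb E\|x^k-x^{k_0}\|^2,$$

where the last term is absent if $K=1$. If $K>1$, then $K\delta\le L$. Within each period, Cauchy–Schwarz gives

$$\sum_k\|x^k-x^{k_0}\|^2\le\tfrac12\eta^2K^2\sum_k\|y^k\|^2.$$

The total error is therefore at most $N\epsilon^2/2+\mathcal Y^2/4$, and Lemma 2 applies. ∎

**Lemma 4.** *For $\delta<\infty$, gossip mode succeeds within $O(N[Q+\tau\log(2+u)]+D)$ iterations.*

*Proof.* Put $\kappa=1+u$, so each $f_i$ is $\kappa L$-smooth. Choose

$$b=\lceil\max\{\tau,4a^2/n\}\rceil,\qquad\lambda=\frac1{8\kappa^2(1+a/\tau)},$$

and take $M$ from Lemma 1(b). The iteration count follows from these choices.

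Averaging (4) and using the initialization gives $\bar x^{k+1}=\bar x^k-\eta y^k$ with $y^k=\bar g^k$. Let $E^k=(I-J)X^k$. Then $E^0=E^1=0$ and

$$E^{k+1}=(M-J)\big(2E^k-E^{k-1}-\eta(G^k-G^{k-1})\big).$$

The exact gradients at steps $k$ and $k-1$ differ in Frobenius norm by at most

$$\kappa L\big(\|E^k\|_F+\|E^{k-1}\|_F+\sqrt n\,\eta\|y^{k-1}\|\big).$$

The sampling error $\Xi^k$ has conditionally independent centered rows. Hence

$$\frac1n\mathbb E\|(M-J)\Xi^k\|_F^2\le\frac{\sigma^2}{nb}\|M-J\|_F^2\le\frac{\lambda^2\sigma^2}{\tau^2}.$$

Set $\mathcal E^2=n^{-1}\sum_{k<N}\mathbb E\|E^k\|_F^2$. Minkowski's inequality gives

$$\mathcal E\le\lambda\big[(3+\kappa)\mathcal E+\tfrac12\kappa\eta\mathcal Y+2\eta\sigma\sqrt N/\tau\big].$$

Since $\lambda(3+\kappa)\le1/2$, this implies $\kappa L\mathcal E\le\mathcal Y/16+\epsilon\sqrt N/4$. Consequently,

$$\sum_{k<N}\mathbb E\|\bar g^k-\nabla f(\bar x^k)\|^2\le(\kappa L\mathcal E)^2+\frac{N\sigma^2}{nb}\le\frac{\mathcal Y^2}{128}+\frac{3N\epsilon^2}8.$$

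Lemma 2 applies to $\bar x^k$. ∎

Taking the smaller of the two iteration counts and using $D\le C\tau\Lambda$ proves Theorem 1. ∎

### A.3 Proof of Corollary 1

We have $Q\le1+a^2/n+a$. Let $\epsilon^2$ be a sufficiently large constant times the claimed bound. Then (5) is at most $T$. If $\epsilon^2>2L\Delta$, return $x^0$, which satisfies $\|\nabla f(x^0)\|^2\le2L\Delta$. ∎

## B Lower Bound Proof

Put $N_*=L\Delta/\epsilon^2$ and $\gamma=1/400$. We build normalized instances in which $f$ is $C_1$-smooth and any output produced too early has gradient norm at least $\gamma$. Denote their other parameters by $\Delta',\delta',\sigma',\zeta'$. With $s=2\epsilon/\gamma$, rescale each loss to

$$x\mapsto\frac{C_1s^2}{L}F_i\Big(\frac{Lx}{C_1s};\xi\Big).$$

The global loss becomes $L$-smooth and the gradient threshold becomes $2\epsilon$. It is therefore enough to ensure

$$\Delta'\le cN_*,\qquad\delta'\le cu,\qquad\sigma'\le ca,\qquad\zeta'\le C,\tag{8}$$

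and to show that the gradient is above the threshold with probability at least $1/2$.

Fix a smooth function $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Put $\pi(z)=\omega(\|z\|^2)z$. This map and its first two derivatives are bounded independently of the dimension, and $\pi(z)=z$ for $\|z\|\le2$.

We use one external result, Friedman's theorem [21]. For fixed $k\ge3$, fixed $\varepsilon>0$ and all sufficiently large even $m$, some $k$-regular graph on $m$ vertices has all nontrivial adjacency eigenvalues of modulus at most $2\sqrt{k-1}+\varepsilon$.

### B.1 The networks

An **$(m,r)$-layout**, where $m\ge2$ is a power of two and $r\ge1$, consists of disjoint sets of agents $V_1,\dots,V_m$ such that, for each $v$:

- $n/(2m)\le|V_v|\le2n/m$;
- at most $n/40$ agents are at distance less than $r$ from $V_v$.

**Lemma 5.** *Let $n^{-2}\le\rho\le c$. There is a power of two $m_*\ge2^9$, with $m_*\asymp n/\tau$, for which the following holds. For each power of two $m\in[2^9,m_*]$, some $n$-agent network satisfies Assumption 3 and has an $(m,r)$-layout with $r\asymp\tau\log m$. When $m=m_*$, every ball of radius $s\ge1$ has at most $Cse^{Cs/\tau}$ agents.*

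*Proof.* Let $\ell$ be the largest odd integer at most $c_1\tau$, for a small constant $c_1\le2^{-10}$. Let $m_*$ be the largest power of two at most $n/(2\ell)$.

Take a cubic graph on $m$ vertices whose Laplacian gap is bounded below by an absolute constant. Replace each edge by a path of length $\ell$. The resulting graph has $S\in[m\ell,2m\ell]$ vertices, which we call sites. Place $q=\lfloor n/S\rfloor$ or $q+1$ agents at each site, and join agents at equal or adjacent sites. With $\mathcal L$ the Laplacian of this network, set $W=I-\mathcal L/(16q)$. Degrees are at most $7q$, so $W$ is doubly stochastic and positive semidefinite.

To bound the gap, let $\varphi$ be a function on sites, and let $\mathcal D$ be the sum of its squared edge differences. Expansion and Cauchy–Schwarz along each path give $\sum_v(\varphi_v-\varphi_*)^2\le C\ell\mathcal D$. Here the sum is over the original vertices and $\varphi_*$ is their mean. Comparing each site with an endpoint of its path gives $\sum_s(\varphi_s-\varphi_*)^2\le C\ell^2\mathcal D$. Thus

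$$\sum_{s,s'}(\varphi_s-\varphi_{s'})^2\le CS\ell^2\mathcal D.$$

For a function on agents, apply this to independent uniform representatives of the sites and take expectations. Each pair at distinct sites is selected with probability between $1/(4q^2)$ and $1/q^2$. Pairs at the same site are edges. Hence $n\|\varphi-\bar\varphi\mathbf 1\|^2\le CS\ell^2\varphi^\top\mathcal L\varphi$. The gap of $W$ is therefore at least $c/\ell^2$, which exceeds $\rho$ for small $c_1$.

Let $V_v$ contain the agents at the sites nearest to the original vertex $v$. These sets have the required sizes. Agents at distance less than $k\ell$ from $V_v$ lie in at most $3\cdot2^k$ of the sets. For $2^k=m/256$ they number at most $6n/256<n/40$, so we may take $r=k\ell$.

Finally, $q\le4$ when $m=m_*$, and at most $Cs2^{s/\ell}$ sites lie within distance $s$ of a given site. ∎

### B.2 The cost of heterogeneity

Earlier lower bounds alternate the links of a chain between two fixed groups of agents [7, 8, 12]. By (6), two groups of size $\Omega(n)$ are only $O(\tau)$ apart. To obtain the additional factor $\Lambda$, we let the query point determine which agents can reveal the next link.

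**Lemma 6.** *Suppose the network has an $(m,r)$-layout, and let $N\ge2$. There are noise-free instances with $f$ $C$-smooth and $\zeta'\le C$, of two kinds:*

- ***Deep:** for any power of two $K\ge1$, $\Delta'\le CN(K+\log m)$ and $\delta'\le C/K$.*
- ***Flat:** $\Delta'\le CN$ and $\delta'\le Cm$.*

*In both, every zero-respecting output after at most $(N-1)r$ iterations has $\|\nabla f(\hat x)\|>\gamma$. This holds with any finite number of queries per iteration.*

The instance has $N$ phases. In each phase, a coordinate labelled $v$ is first available only far from $V_v$. An agent in $V_v$ can open the next phase only after information about that coordinate has reached it. In the deep instance, a circuit of depth $O(\log m+\log K)$ amplifies this information until a function of small curvature can detect it.

*Proof.* **Step 1: the circuit.** For each power of two $m'\ge2$, we can connect $m'$ inputs to $m'/2$ gates, with bounded degrees, so that:

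> (S) If $A$ contains at most a $1/10$ fraction of the inputs, then at most a $1/20$ fraction of the gates have at least half of their inputs in $A$.

Such majority layers are familiar from fault-tolerant circuits [22]. For bounded $m'$, connect every input to every gate. For large $m'$, Friedman's theorem gives a $102$-regular graph whose normalized adjacency matrix $P$ has nontrivial eigenvalues of modulus at most $1/5$. Keep half of its vertices as gates, with their neighbors as inputs. By Chebyshev's inequality, $P\mathbf 1_A\ge1/2$ at no more than $(1/5)^2|A|/(2/5)^2\le m'/40$ vertices. This proves (S).

Layer $0$ consists of $m$ *sources*, indexed by $v$. The flat circuit has only this layer, and for it we set $K=1$. The deep circuit continues with layers satisfying (S) until one node remains. It then has $\log_2K$ further layers, each consisting of one gate with one input. Its last node is denoted by $\star$.

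Let $m_p$ be the size of layer $p$, and put $w_p=2^p/m$ and $R_p=m_pw_p$. Thus $R_p=1$ until the layers have size one, after which it doubles up to $K$. The sum $\sum_pR_p$ is $O(K+\log m)$ in the deep case and $1$ in the flat case.

Define *certificates* recursively. Source $v$ has one certificate, with leaf set $\{v\}$. A certificate of a gate consists of a set $I$ containing at least half of its inputs, together with a certificate of each member of $I$. Its leaf set is the union of their leaf sets.

Every certificate of $\star$ has more than $m/10$ leaves. Otherwise, repeated use of (S) would show that it uses at most a $1/10$ fraction of the first one-node layer, which is impossible.

**Step 2: the global loss.** For each phase $j\in\{1,\dots,N\}$ and each node $b$, introduce a vector $z_{j,b}$ indexed by the certificates of $b$. For $b$ in layer $p$, the actual optimization variable is

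$$x_{j,b}=R_pz_{j,b}/\sqrt{m_p}.$$

For a gate $b$, define

$$\Gamma_{j,b}=\sum_I\Big\langle\pi(z_{j,b})_I,\ \bigotimes_{b'\in I}\pi(z_{j,b'})\Big\rangle,$$

where the subscript $I$ selects the certificates with input set $I$. For sources, put $\Gamma_{j,v}=0$. Each $\Gamma_{j,b}$ is a sum of boundedly many multilinear forms of norm one and bounded order, composed with $\pi$. Its value and first two derivatives are therefore bounded.

Set $\alpha_{i,0}=1$ for every agent. For $j\ge1$ and $i\in V_v$, set

$$\alpha_{i,j}=\begin{cases}\sum_{\mathfrak c:\ v\text{ is a leaf of }\mathfrak c}\pi(z_{j,\star})_{\mathfrak c}^2&\text{(deep)},\\ \pi(z_{j,v})^2&\text{(flat)}.\end{cases}$$

For agents outside the layout, set $\alpha_{i,j}=0$ when $j\ge1$. Let $\chi_{iv}$ be the indicator of $\operatorname{dist}(i,V_v)\ge r$, and put $A_{j,v}=n^{-1}\sum_i\chi_{iv}\alpha_{i,j}$.

Let $\hat z=z_+/\max\{1,\|z_+\|\}$ be the projection of a block $z$ onto the nonnegative part of the unit ball. For an absolute constant $\vartheta$ chosen below, define

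$$\Phi=\sum_{j,p}w_p\sum_{b\in\text{layer }p}\Gamma_{j,b}+\frac Km\sum_{j,v}A_{j-1,v}\,\pi(z_{j,v}/K),$$

$$f=\frac\vartheta2\sum_{j,p}w_p\sum_{b\in\text{layer }p}\|z_{j,b}-\hat z_{j,b}\|^2-\Phi.$$

Then $f(0)=0$ and $f\ge-CN(K+\sum_pR_p)$, which gives the bounds on $\Delta'$.

Arrange the layers of all phases in one sequence. On each layer, use the root mean square (RMS) of the block norms. Define $\phi_{j,b}=w_p^{-1}\nabla_{z_{j,b}}\Phi$. Then

$$\nabla_{x_{j,b}}f=m_p^{-1/2}\big[\vartheta(z_{j,b}-\hat z_{j,b})-\phi_{j,b}(z)\big].\tag{9}$$

There is an absolute constant $C_0$, independent of $\vartheta$, with two properties:

- $\|\phi_{j,b}\|\le C_0$ everywhere.
- The RMS change of $\phi$ on a layer is at most $C_0$ times the sum of the RMS changes of $z$ on that layer and its two neighbors.

For the gate terms, these follow from bounded degrees and from the fact that adjacent sizes and weights within a phase differ by at most a factor of two. The last sum in $\Phi$ contributes $A_{j-1,v}\pi'(z_{j,v}/K)$ at a source. In the deep case, it also contributes $m^{-1}\sum_v\nabla A_{j,v}\,\pi(z_{j+1,v}/K)$ at $\star$. In the flat case, it instead contributes

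$$(\pi^2)'(z_{j,w})\sum_v\Big(\frac1n\sum_{i\in V_w}\chi_{iv}\Big)\pi(z_{j+1,v})$$

at source $w$, where the coefficients are at most $2/m$. Each of these expressions has both properties.

Projection is nonexpansive and $R_p\ge1$. Hence (9) shows that $f$ is $C(1+\vartheta)$-smooth in $x$.

**Step 3: a small gradient forces every phase to be nonzero.** Choose $\vartheta=3C_0(C_0+1)/\gamma$, and suppose $\|\nabla f(x)\|\le\gamma$. By (9), $z-\hat z$ has RMS at most $(C_0+1)/\vartheta$ on every layer. Therefore

$$e_{j,b}=\vartheta(z_{j,b}-\hat z_{j,b})-\phi_{j,b}(\hat z)$$

has RMS at most $2\gamma$ on every layer.

Near $\hat z$, the function $\Phi$ is a polynomial with nonnegative coefficients. So every contribution to $\phi(\hat z)$ is coordinatewise nonnegative. Call a node *full* if $\|\hat z_{j,b}\|=1$, and *driven* if $\|\phi_{j,b}(\hat z)\|\ge1/40$.

At a node that is not full, $z_{j,b}-\hat z_{j,b}\le0$ coordinatewise, so $\|e_{j,b}\|\ge\|\phi_{j,b}(\hat z)\|$. In each layer, the fraction of nodes that are driven but not full is thus at most $(80\gamma)^2<1/20$.

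We show by induction along the layers that at least $9/10$ of each layer is full.

- The sources of phase $1$ are all driven, because $A_{0,v}\ge39/40$.
- A gate with at least half of its inputs full is driven, because a tensor product of unit vectors has norm one. By (S), at most a $1/20+1/20$ fraction of the next layer is not full. In a one-node layer this means that the node is full, and fullness passes through the remaining one-input gates.
- Suppose the claim holds for the last layer of phase $j$. In the deep case, each certificate of $\star$ has more than $m/10$ leaves, whose sets $V_w$ contain at least $n/20$ agents in total. Since $\|\hat z_{j,\star}\|=1$, we get $A_{j,v}(\hat z)\ge1/20-1/40=1/40$. In the flat case, $A_{j,v}(\hat z)\ge9/20-1/40$. In both cases, all sources of phase $j+1$ are driven.

In particular, $\|\nabla f(x)\|>\gamma$ whenever phase $N$ of $x$ is zero.

**Step 4: the local losses.** Put $\nu=1$ in the deep case and $\nu=1/m$ in the flat case. Let $y_j$ be the last layer of phase $j$ of the vector $x/K$. Define

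$$\omega_j=\omega\Big(\sum_{l>j}\|y_l\|^2\Big),\qquad\beta_{i,j}=\frac\nu m\sum_v\chi_{iv}\,\pi\Big(\frac{z_{j,v}}{K\nu}\Big),$$

$$h_i=-K\sum_j\omega_j\alpha_{i,j-1}\beta_{i,j},\qquad f_i=f+h_i-\bar h.$$

The $f_i$ average to $f$. In the following estimates, derivatives are taken with respect to $x/K$. Put $s_j=\min\{1,\|y_j\|\}$ and $s_0=1$. Direct differentiation gives

$$|\beta_{i,j}|\le C\nu,\qquad\|\nabla\beta_{i,j}\|\le C,\qquad\|\nabla^2\beta_{i,j}\|\le C/\nu,$$

$$\alpha_{i,j}\le C\min\{1,s_j^2/\nu\},\qquad\|\nabla\alpha_{i,j}\|\le Cs_j/\nu,\qquad\|\nabla^2\alpha_{i,j}\|\le C/\nu.$$

We also have $n^{-1}\sum_i\alpha_{i,j}\le Cs_j^2$. The product $\Theta_j=\alpha_{i,j-1}\beta_{i,j}$ therefore satisfies

$$|\Theta_j|\le Cs_{j-1}^2,\qquad\|\nabla\Theta_j\|\le C(s_{j-1}+\alpha_{i,j-1})\le Cs_{j-1}/\nu,\qquad\|\nabla^2\Theta_j\|\le C/\nu.$$

The function $\omega_j$ and its first two derivatives are bounded. They vanish unless $\sum_{l>j}\|y_l\|^2<9$. The indices satisfying this condition form a final segment of $\{1,\dots,N\}$, on which $\sum s_{j-1}^2\le11$. All sums in the next paragraph run over this segment.

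Each coordinate occurs in at most two of the $\Theta_j$. Hence

$$\Big\|\nabla\sum\omega_j\Theta_j\Big\|^2\le C\sum\|\nabla\Theta_j\|^2+C\Big(\sum|\Theta_j|\Big)^2,$$

and the average of the right side over $i$ is at most $C$. Similarly,

$$\Big\|\nabla^2\sum\omega_j\Theta_j\Big\|\le C\Big[\max_j\|\nabla^2\Theta_j\|+\Big(\sum\|\nabla\Theta_j\|^2\Big)^{1/2}+\sum|\Theta_j|\Big]\le C/\nu.$$

Returning to the variable $x$ gives $\zeta'\le C$ and $\delta'\le C/(K\nu)$, as claimed.

**Step 5: each phase takes $r$ iterations.** Let $Z_{j,v}$ be the set of coordinates in phase $j$ whose certificates have $v$ as a leaf. These sets cover phase $j$.

Suppose a query vanishes on $Z_{j,v}$. The gradient of the penalty vanishes there. All cutoff factors and all $\alpha_{i,l}$ are even in each coordinate, so their partial derivatives vanish there too. Each gate monomial has either no factor or at least two factors in $Z_{j,v}$. Thus the only partial derivative of $f_i$ on $Z_{j,v}$ that can be nonzero is

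$$\frac{\partial f_i}{\partial z_{j,v}}=-\frac1m\big[\omega_j\chi_{iv}\alpha_{i,j-1}+(1-\omega_j)A_{j-1,v}\big].\tag{10}$$

Order all queries chronologically. Let $t_j$ be the iteration of the first answer that is nonzero in some phase $l\ge j$. Consider the answer defining $t_{j+1}$, obtained by agent $i$. Its query and all earlier queries vanish on the phases after $j$. So they have $\omega_l=1$ for all $l\ge j$.

By (10), this answer requires $\alpha_{i,j}\ne0$. Hence $i\in V_v$ for some $v$, and its query is nonzero on $Z_{j,v}$.

Among the answers preceding this query, take the earliest that is nonzero on $Z_{j,v}$. Precedence is transitive, so the query for that answer vanishes on $Z_{j,v}$. By (10), its agent $i'$ has $\chi_{i'v}=1$. Therefore $\operatorname{dist}(i',i)\ge r$, and $t_{j+1}\ge t_j+r$.

It follows that $t_N>(N-1)r$. Step 3 completes the proof. ∎

### B.3 The cost of noise

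We adapt the chain of [18], the random revelation of [19], and the propagation viewpoint of [10].

**Lemma 7.** *Under the hypotheses of Theorem 2, the network of Lemma 5 with $m=m_*$ requires $\Omega(N_*Q)$ iterations, even when all $f_i$ are equal.*

*Proof.* Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. With $x_0=1$, put

$$f(x)=\sum_{j=1}^N\big[\tfrac12\min\{x_j,0\}^2-\psi(x_{j-1})(2+\arctan x_j)\big].$$

This function is $C$-smooth and has $\Delta'\le4N$. Take $N\asymp N_*$ satisfying (8). The hypothesis on $\epsilon$ ensures $N\ge2\log_2(2n)$. If $x_N=0$, the first index $j$ with $x_j<1$ satisfies

$$-\partial_jf\ge\max\{-x_j,0\}+(1+x_j^2)^{-1}\ge1/2.$$

Define

$$U(x)=-\sum_j\psi(x_{j-1})\,x_j\,\omega\Big(36\sum_{l\ge j}x_l^2\Big).$$

Summand $j$ has a nonzero gradient only if $x_{j-1}>1/2$ and $\sum_{l\ge j}x_l^2<1/4$. At most one index satisfies both conditions, so $\|\nabla U\|\le C$.

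Let $F_i(x;\xi)=f(x)+(\xi/p-1)U(x)$, where $\xi$ is Bernoulli$(p)$ and $1/p=1+ca^2$. This oracle is unbiased and satisfies (8). Beyond the last nonzero coordinate of $x$, we have $\partial_jf=\partial_jU=-\psi(x_{j-1})$. Thus an answer extends the last nonzero index by at most one, and only when $\xi=1$.

Suppose coordinate $N$ is revealed within $T$ iterations. Tracing back through preceding answers gives $N$ queries with $\xi=1$, by agents $i_j$ at times $t_j\le T$. Their gaps $s_j=t_j-t_{j-1}$, with $t_0=0$, satisfy $s_j\ge1$. For $j\ge2$, they also satisfy $s_j\ge\operatorname{dist}(i_{j-1},i_j)$.

Let $V(s)$ be the largest size of a ball of radius $s$, and put $\Sigma(\theta)=\sum_{s\ge1}V(s)e^{-\theta s}$. A union bound shows that, for every $\theta>0$, the event has probability at most $ne^{\theta T}(p\Sigma(\theta))^N$. This is at most $1/2$ whenever

$$p\Sigma(\theta)\le\frac12\qquad\text{and}\qquad T\le\frac N{2\theta}\log\frac1{p\Sigma(\theta)}.$$

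Since $\Sigma(\theta)\le n/\theta$, the choice $\theta=2pn$ gives the lower bound $\Omega(Na^2/n)$.

By Lemma 5, $\Sigma(\theta)\le C/\theta^2$ for $\theta\ge C/\tau$. Taking $\theta$ to be a large constant times $\max\{1/\tau,\sqrt p\}$ gives a lower bound of order

$$N\min\{\tau,p^{-1/2}\}\log\big(2\max\{1,(p\tau^2)^{-1}\}\big)\gtrsim N\big[1+\tau\log(1+a/\tau)\big].$$

The larger of the two bounds is $\Omega(NQ)$. ∎

### B.4 Proof of Theorem 2

Use the deep instance with $m=m_*$, $K\asymp1+1/u$ and $N\asymp N_*/(K+\Lambda)$, choosing the constants so that (8) holds. The hypothesis on $\epsilon$ ensures $N\ge2$. Lemmas 5 and 6 give a lower bound of order

$$\frac{N_*\tau\Lambda}{1/u+\Lambda}\asymp N_*\tau\min\{u\Lambda,1\}.$$

This is $\Omega(N_*\tau H(u))$ whenever $u$ is at most a fixed constant $u_0$.

For $u>u_0$, with $u_0$ large enough, use the flat instance. Take $N\asymp N_*$, and let $m$ be the largest power of two at most $\min\{m_*,cu\}$. Then $m\ge2^9$, condition (8) holds, and the lower bound has order $N_*\tau\min\{\Lambda,\log(2+u)\}$.

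Choosing the harder of the resulting instance and the instance of Lemma 7 proves the theorem. ∎

### B.5 Proof of Corollary 2

Lemma 3 gives the upper bound. The chain in Lemma 7, with $p=1$, gives the lower bound $\Omega(N_*)$ on any graph. This suffices if $D<80$.

Otherwise, put $r=\lfloor D/80\rfloor$. A shortest path of length $D$ contains the centers of $40$ disjoint open balls of radius $r$. By vertex transitivity, every such ball has at most $n/40$ agents. Let $m$ be the largest power of two at most $n$. Any $m$ distinct singletons then form an $(m,r)$-layout. The deep instance with $K\asymp1/u\gtrsim\log m$ gives the lower bound $\Omega(N_*uD)$. ∎

## C Proof of Proposition 1

Averaging (1) gives $\bar x^{t+1}=\bar x^t-\eta\bar g^t$. Put $\theta=1-\mu\ge\sqrt\rho$. Consider an eigenvalue $1-s$ of $W$ with $s\in[\rho,1/2]$, and set $\beta=\mu(1-2s)$. The corresponding component of (1) starts at zero. Its transfer function from gradients to iterates is

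$$-\eta\,\frac{z-\mu}{p(z)},\qquad p(z)=z^2-(1-s+\beta)z+\beta.$$

Since $p(1)>0$, $p(-1)>0$ and $0\le\beta<1$, both roots lie inside the unit disk. For $|z|=1$ and $w=|z-1|$, we have $|z-\mu|\le\min\{2,w+\theta\}$ and

$$\operatorname{Re}\frac{p(z)}z=s-\frac{(1+\beta)w^2}2,\qquad\Big|\operatorname{Im}\frac{p(z)}z\Big|\ge\theta w\sqrt{1-w^2/4}.$$

Hence $|p(z)|$ is at least $s/2$ when $w^2\le s/2$, at least $\theta w/\sqrt2$ when $s/2\le w^2\le2$, and at least $1/2$ when $w^2\ge2$. In each case,

$$\frac{|z-\mu|}{|p(z)|}\le\frac{4\theta}\rho=\frac4{\hat\rho}.$$

Let $E^t=(I-J)X^t$ and $\mathcal E^2=n^{-1}\sum_{t<T}\mathbb E\|E^t\|_F^2$. Since $\|WX^t-JX^t\|_F\le\|E^t\|_F$, condition (2) gives

$$\frac1n\mathbb E\|(I-J)G^t\|_F^2\le\sigma^2+2\zeta^2+\frac{2L_{\max}^2}n\mathbb E\|E^t\|_F^2.$$

Apply Parseval's identity on each sample path, with the gradient sequence truncated at $T$. Taking expectations yields

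$$\mathcal E^2\le\frac{16\eta^2}{\hat\rho^2}\big[T(\sigma^2+2\zeta^2)+2L_{\max}^2\mathcal E^2\big].$$

The step-size condition now gives $\mathcal E^2\le32\eta^2T(\sigma^2+2\zeta^2)/\hat\rho^2$. Finally, smoothness, unbiasedness and $\eta L\le1$ give

$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\eta2\mathbb E\|\nabla f(\bar x^t)\|^2+\frac{\eta L_{\max}^2}{2n}\mathbb E\|E^t\|_F^2+\frac{L\eta^2\sigma^2}{2n}.$$

Summing over $t$ and substituting the bound on $\mathcal E^2$ completes the proof. ∎
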